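# Learning Linear Dynamical Systems via Residual Independence with Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear dynamical systems are often learned from a single trajectory, without knowing the distribution of the noise that drives them. The guarantees for least squares require the system to be *regular*: no eigenvalue outside the unit disc may have two independent eigenvectors. On irregular systems, least squares can converge to the wrong matrix. This leaves open which systems can be learned by any method.

In this paper, we answer that question for i.i.d. noise of unknown law with finite, nonsingular covariance. Only the left eigenvectors along which the noise has an independent Gaussian component matter. We give one estimator that is strongly consistent from $m$ trajectories whenever no explosive eigenvalue has more than $m$ independent eigenvectors of this kind. Any estimator with this guarantee fails on every other system. In particular, one trajectory suffices for all systems exactly when the noise has at most one Gaussian component. When the higher cumulants of the noise are nondegenerate, we also give a polynomial-time estimator with error $O(T^{-1/2})$ after $T$ steps, uniformly over all matrices of bounded norm.

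## 1 Introduction

Linear system identification is the task of recovering the matrix $A$ from observed states of the recursion $x_{t+1}=Ax_t+w_t$. In control, it precedes the design of a stabilizing controller. In econometrics, it is used to describe prices that grow together during a bubble. In both cases there are few trajectories, the system may be unstable, and the law of the noise $w_t$ is unknown. We ask when consistent estimation is possible in these circumstances.

The usual estimator is ordinary least squares (OLS). It has finite-sample guarantees when the spectral radius of $A$ is at most one (Simchowitz et al., 2018). These extend to *regular* matrices, whose eigenvalues of modulus greater than one have geometric multiplicity one (Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019). Without regularity, OLS is inconsistent (Nielsen, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). The simplest case shows why.

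**Example 1.** Let $A=2I$ in two dimensions, with $x_0=0$ and noise of identity covariance. Then
$$x_t=2^tZ-\sum_{j\ge0}2^{-j-1}w_{t+j},\qquad Z=\sum_{s\ge0}2^{-s-1}w_s .$$
The state explodes only along the random direction $Z$. In the orthogonal direction it has the autocorrelations of a stable autoregression with coefficient $1/2$. OLS converges to a random matrix with eigenvalues $2$ and $1/2$.

Existing remedies use more data or more prior knowledge. Stability is unnecessary when the number of trajectories is of the order of the dimension (Tu et al., 2024), or when $A$ belongs to a known finite set (Chatzikiriakos and Iannelli, 2024). Phillips and Magdalinos (2013) give an instrumental variable estimator for models specified in advance to have a common explosive root. Hu and Li (2026) estimate the dynamics jointly with the noise covariance, but their single-trajectory guarantee assumes stability. These results do not say when the failure in Example 1 is unavoidable.

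We show that the answer depends on the shape of the noise. If the noise in Example 1 is Gaussian, every estimator that works on all regular systems fails on it. If the noise has any other law, our estimator is consistent without being told that law. In general, the number of long trajectories required is a *Gaussian multiplicity*, defined in Section 2.

The closest earlier work concerns stationary time series. There, non-Gaussianity reveals the direction of time and the phase of a linear filter (Weiss, 1975; Lii and Rosenblatt, 1982; Chan et al., 2006; Bauer et al., 2016). Noncausal models can then be fitted by making their residuals independent (Gouriéroux and Jasiak, 2017; Velasco, 2022). We use this principle on trajectories that may have unit roots or grow exponentially. Two things change. An exponentially small change in the fitted matrix can change the residuals completely, so the usual uniform convergence arguments do not apply. Also, the explosion itself resolves part of the Gaussian ambiguity, and we determine exactly how much.

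## 2 Setting

We observe the states $x_0,\dots,x_T\in\mathbb R^d$ of $m\ge1$ trajectories of
$$x_{t+1}=Ax_t+w_t .$$
The matrix $A\in\mathbb R^{d\times d}$ and the noise law $\mu$ are unknown, and $m$ stays fixed as $T$ grows. We omit the index of the trajectory where possible.

**Assumption 1.**

(a) The noise vectors are i.i.d. with law $\mu$, across times and trajectories.

(b) The law $\mu$ has mean zero and a finite, nonsingular covariance $\Sigma$.

(c) The initial states are arbitrary fixed vectors.

To describe the Gaussian part of the noise, let $w\sim\mu$ and define
$$\Phi_\mu(\theta)=e^{\theta^\top\Sigma\theta/2}\,\mathbb E e^{i\theta^\top w},\qquad 
\mathcal G_\mu=\{v\in\mathbb R^d:\Phi_\mu(\theta+\tau v)=\Phi_\mu(\theta)\text{ for all }\theta\in\mathbb R^d,\ \tau\in\mathbb R\}.$$
We call the subspace $\mathcal G_\mu$ the space of *Gaussian directions*, as in non-Gaussian component analysis (Blanchard et al., 2006). If the columns of $Q$ lie in $\mathcal G_\mu$ and $Q^\top\Sigma Q=I$, then
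$$w=w^\circ+\Sigma Qg,\qquad g=Q^\top w\sim N(0,I)\ \text{ independent of }w^\circ. \tag{1}$$
Indeed, the linear functionals of $w^\circ$ are the variables $\theta^\top w$ with $Q^\top\Sigma\theta=0$. For these, invariance of $\Phi_\mu$ gives $\mathbb Ee^{i\theta^\top w+ib^\top g}=e^{-\|b\|^2/2}\,\mathbb Ee^{i\theta^\top w}$. If the coordinates of $w$ are independent, $\mathcal G_\mu$ is spanned by the Gaussian ones.

The *Gaussian multiplicity* of the system is
$$m^\star(A,\mu)=\max_{\lambda\in\mathbb C,\,|\lambda|>1}\dim_{\mathbb C} V_\lambda,\qquad V_\lambda=\{v\in\mathcal G_\mu+i\mathcal G_\mu: A^\top v=\lambda v\}.$$
Thus $m^\star\le1$ for every regular $A$, and $m^\star\le\dim\mathcal G_\mu$ for every $A$.

We write $\Omega=\Sigma^{-1}$, and $\mathbb P_{A,\mu}$ for the law of the $m$ infinite trajectories. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The forward shift on sequences is $(\mathsf zy)_t=y_{t+1}$.

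## 3 Competing explanations of a trajectory

A candidate matrix $B$ has residuals $r_t(B)=x_{t+1}-Bx_t$. We can relate them to the noise without reference to the exploding state by filtering with the characteristic polynomial $a(z)=\det(z-A)$, a standard device (e.g., Bakshi et al., 2023). Since $(\mathsf z-A)x=w$ and $(\mathsf z-B)x=r(B)$,
$$a(\mathsf z)\,r(B)=N_B(\mathsf z)\,w,\qquad N_B(z)=(z-B)\operatorname{adj}(z-A). \tag{2}$$
Each side involves only $d+1$ consecutive terms.

Let $\nu$ be a law with finite second moment. We say that $(B,\nu)$ is *equivalent* to $(A,\mu)$ if the processes $a(\mathsf z)r$ and $N_B(\mathsf z)w$ have the same law when $(r_t)_{t\in\mathbb Z}$ is i.i.d. from $\nu$ and $(w_t)_{t\in\mathbb Z}$ is i.i.d. from $\mu$.

**Proposition 1 (Equivalent systems).** *Under Assumption 1, let $(B,\nu)$ be equivalent to $(A,\mu)$, and let $\mathcal V$ be the range of $(A-B)^\top$.*

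*(a) The space $\mathcal V$ is invariant under $A^\top$, and $\mathcal V\subseteq\mathcal G_\mu$.*

*(b) If $B\ne A$ and $A^\top|_{\mathcal V}$ has spectral radius at most one, then $\int\|r\|^2\nu(dr)>\operatorname{tr}\Sigma$.*

The proof is in Appendix B.1. It follows that a wrong explanation either has larger residuals than the truth or alters an explosive Gaussian mode. The next result shows that such a mode can be hidden when there are too few trajectories.

**Proposition 2 (Hidden modes).** *Under Assumption 1, suppose $\dim V_\lambda>m$ for some $|\lambda|>1$. Then there are systems $(B_c,\nu_c)$ and a probability measure $\pi$ on the index $c$ such that:*

*(a) each $\nu_c$ is an invertible linear image of $\mu$;*

*(b) the spectrum of $B_c$ is that of $A$ with one copy of $\lambda$ replaced by $1/\lambda$, and likewise for $\bar\lambda$ if $\lambda\notin\mathbb R$;*

*(c) $\mathbb P_{A,\mu}$ and $\int\mathbb P_{B_c,\nu_c}\,\pi(dc)$ are mutually absolutely continuous.*

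Appendix B.2 gives the construction.

## 4 Penalized least squares

We add to the least squares criterion a penalty for serial dependence of the residuals. For one trajectory, read the indices of $r_0(B),\dots,r_{T-1}(B)$ modulo $T$ and set
$$\widehat\varphi_\ell(\theta_1,\dots,\theta_\ell)=\frac1T\sum_{t=0}^{T-1}\exp\Big(i\sum_{j=1}^{\ell}\theta_j^\top r_{t+j}(B)\Big),$$
$$\operatorname{Dep}_T(B)=\sum_{\ell=2}^T2^{-\ell}\,\mathbb E_{\theta\sim N(0,I_{\ell d})}\Big|\widehat\varphi_\ell(\theta)-\prod_{j=1}^\ell\widehat\varphi_1(\theta_j)\Big|^2 .$$
Each summand is a kernel statistic for joint independence (Pfister et al., 2018). Our criterion is
$$J_T(B)=\frac1T\sum_{t=0}^{T-1}\|r_t(B)\|^2+T^{1/4}\operatorname{Dep}_T(B). \tag{3}$$
Let $\widehat A_T$ be any measurable choice that minimizes, to within $1/T$, the average of $J_T$ over the $m$ trajectories. It uses no information about $A$ or $\mu$. The next two theorems are proved in Appendix C.

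**Theorem 1.** *Under Assumption 1, if $m^\star(A,\mu)\le m$, then $\widehat A_T\to A$ almost surely.*

**Theorem 2.** *Under Assumption 1, suppose $m^\star(A,\mu)>m$. Let $\widetilde A_T$ be any estimator that is consistent in probability at every $(B,\nu)$ for which $m^\star(B,\nu)\le m$ and $\nu$ is an invertible linear image of $\mu$. Then, for some $\epsilon>0$,*
$$\mathbb P_{A,\mu}\big(\|\widetilde A_T-A\|\le\epsilon\big)\to0 .$$

The class in Theorem 1 is therefore maximal. An estimator can gain a system outside it only by losing systems inside it, even if the noise law is known up to a linear map.

**Corollary 1.** *Let $0\le q\le d$. There is an estimator that is consistent for every $A$ and every $\mu$ satisfying Assumption 1 with $\dim\mathcal G_\mu\le q$ if and only if $q\le m$.*

Sufficiency follows from Theorem 1. For necessity, apply Theorem 2 with $A=2I$ and $\dim\mathcal G_\mu=q$; invertible linear maps preserve this dimension. For a single trajectory, the condition is that the noise has at most one Gaussian component. The same condition governs independent component analysis (Comon, 1994), although here the remaining coordinates of the noise need not be independent.

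## 5 Two-sided regression

The criterion (3) is not convex, and Theorem 1 gives no rate. We now give an efficient estimator from one trajectory. It is based on the process
$$s_t=\Omega w_{t-1}-A^\top\Omega w_t=\Lambda x_t-\Omega Ax_{t-1}-A^\top\Omega x_{t+1},\qquad \Lambda=\Omega+A^\top\Omega A. \tag{4}$$
For every $A$, this is a stationary moving average with covariance $\Lambda$. By (4), $e_t=\Lambda^{-1}s_t$ differs from $x_t$ by a linear function of the two neighboring states.

Given $x_0,\dots,x_{2n+1}$, we therefore regress $x_t$ on $(x_{t-1},x_{t+1})$, separately over the odd and the even $t\in\{1,\dots,2n\}$. Let $\widehat e_t$ be the residuals. Such regressions go back to Ogawara (1951); see also Dufour and Torrès (2000). With Gaussian noise, the errors are independent of the regressors. With other noise they are only uncorrelated, and the regressors may be exponentially ill-conditioned. The residuals are nevertheless accurate.

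**Proposition 3 (Accuracy of the residuals).** *Under Assumption 1, fix a parity. Let $\eta$ be the operator-norm distance from $I$ of the empirical second moment matrix of the $n$ vectors $(\Sigma^{-1/2}w_{t-1},\Sigma^{-1/2}w_t)$ with $t$ of that parity. For every $A$ and $\delta\in(0,1)$, with probability at least $1-\delta-\mathbb P(\eta>1/4)$,*
$$\Big(\sum_t\|\Lambda^{1/2}(\widehat e_t-e_t)\|^2\Big)^{1/2}\le \frac{200\,d^{3/2}}{\delta}+2\sqrt{dn}\,\eta ,$$
*where the sum is over that parity.*

The proof, in Appendix B.3, downweights the few frequencies at which the regressors have large variance.

It remains to recover $A$ from the moving average (4). Let $\kappa_q(w)$ be the cumulant tensor of order $q$.

**Assumption 2.** For known $k\ge3$ and $M\ge2$, and some $\gamma\in(0,1]$:

(a) $\|A\|\le M$ and $M^{-1}I\preceq\Sigma\preceq MI$.

(b) $\mathbb E|v^\top w|^{2k}\le M^{2k}$ for all unit vectors $v$.

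(c) $\sum_{q=3}^k\|\kappa_q(w)(v,\cdot,\dots,\cdot)\|_F^2\ge\gamma^2$ for all unit vectors $v$.

Part (c) is a quantitative form of $\mathcal G_\mu=\{0\}$. If $\mu$ has an exponential moment, then $\Phi_\mu$ is analytic, and the Taylor coefficients of its logarithm are given by the cumulants of order at least three. In that case $\mathcal G_\mu=\{0\}$ is equivalent to (c) for some $k$ and $\gamma$.

Write $G=-A^\top$ and $\kappa^q=\kappa_q(\Omega w)$. Let $X^{[j]}$ denote the action of a matrix $X$ on index $j$ of a tensor. Let $C^q_j$ be the joint cumulant of $j$ copies of $s_t$ and $q-j$ copies of $s_{t+1}$. These two vectors share only $w_t$, so
$$C_j^q=G^{[1]}\cdots G^{[j]}\kappa^q\quad(1\le j<q),\qquad C^q_q=\kappa^q+G^{[1]}\cdots G^{[q]}\kappa^q. \tag{5}$$
Identities of this kind underlie the method of Giannakis et al. (1989). We solve them in an order that tolerates singular $A$.

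1. Set $\widehat s_t=\big(\frac1{2n}\sum_u\widehat e_u\widehat e_u^\top\big)^{\dagger}\widehat e_t$. Compute the cumulants $\widehat C^q_j$ of the empirical law of the $n$ pairs $(\widehat s_{2l-1},\widehat s_{2l})$.
2. For $3\le q\le k$, let $G_q$ minimize $\|X^{[2]}\widehat C^q_1-\widehat C^q_2\|_F$ over $\|X\|\le M$. Set $\widehat\kappa^q=\widehat C^q_q-G_q^{[q]}\widehat C^q_{q-1}$.
3. Let $\widehat G$ minimize $\sum_q\|X^{[1]}\widehat\kappa^q-\widehat C^q_1\|_F^2$ over $\|X\|\le M$. Output $-\widehat G^\top$.

We run these steps on $L=\lceil4\log(2/\delta)\rceil$ consecutive segments of equal length. Following Hsu and Sabato (2016), we let $\widehat A^{\rm cum}_T$ be the output around which the smallest ball contains more than half of the outputs. All the optimization problems are convex, so for fixed $k$ the method uses polynomially many arithmetic operations.

**Theorem 3.** *There is a constant $c_k$, depending only on $k$, such that under Assumptions 1 and 2, for all $\epsilon,\delta\in(0,1)$,*
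$$T\ \ge\ M^{c_k}\,\frac{d^{k+2}+d^{3k/2}}{\gamma^2\epsilon^2}\,\log\frac2\delta\quad\Longrightarrow\quad\mathbb P\big(\|\widehat A_T^{\rm cum}-A\|_F\le\epsilon\big)\ge1-\delta .$$

Appendix D contains the proof. The bound involves no eigenvalue gap, eigenvector condition number or initial state.

Its dependence on $\epsilon$ and $\delta$ is optimal. Let the noise be a standard Gaussian vector plus a vector of independent random signs, so that Assumption 2 holds with $k=M=4$ and $\gamma=1$. Compare $A=0$ with $A=\operatorname{diag}(3\epsilon,0,\dots,0)$, starting from $x_0=0$. Even if the signs are revealed, the Kullback–Leibler divergence is at most $9\epsilon^2T$. The Bretagnolle–Huber inequality then forces $T\ge\log(1/(4\delta))/(9\epsilon^2)$.

## 6 Discussion

Repeated explosive eigenvalues defeat least squares, but they obstruct identification only along Gaussian directions of the noise. The Gaussian multiplicity counts the trajectories needed to remove this obstruction, and one estimator attains this count for every system.

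Several questions remain. We have not proved a rate on the whole class of Theorem 1, and we do not claim that the powers of $d$ and $\gamma$ in Theorem 3 are optimal. Our model also takes the states to be observed exactly. It would be useful to find the analogue of the Gaussian multiplicity for noisy or partial observations.

## A Auxiliary results

**Lemma 1.** *Let $P(z)$ be a real square matrix of Laurent polynomials with $\det P\not\equiv0$. Then $P(\mathsf z)$ maps the finitely supported sequences onto a dense subspace of $\ell^2(\mathbb Z)$.*

*Proof.* The Fourier transform of a sequence orthogonal to the image is annihilated by a matrix that is invertible almost everywhere. Hence the sequence is zero. ∎

For $|\lambda|>1$ and $v\in V_\lambda$, define
$$Z(v)=\lim_{t\to\infty}\lambda^{-t}v^\top x_t=v^\top x_0+\sum_{s\ge0}\lambda^{-s-1}v^\top w_s .$$
Let $\mathbb K=\mathbb R$ if $\lambda$ is real, and $\mathbb K=\mathbb C$ otherwise. The space $V_\lambda$ has a basis in $\mathbb K^d$.

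**Lemma 2.** *If $v_1,\dots,v_p\in V_\lambda\cap\mathbb K^d$ are linearly independent, then $(Z(v_j))_{j\le p}$ is a nondegenerate Gaussian vector in the real vector space $\mathbb K^p$.*

*Proof.* By (1), it is a sum of independent Gaussian vectors. The term with $s=0$ is nondegenerate if $w\mapsto(v_j^\top w)_j$ maps $\mathbb R^d$ onto $\mathbb K^p$. This is clear for real $\lambda$. Otherwise the $v_j$ and the $\bar v_j$ belong to different eigenvalues, so the real and imaginary parts of the $v_j$ are linearly independent. ∎

The next lemma is a block version of the leverage reweighting of Cohen et al. (2015).

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be complex matrices with $b$ rows, and let $\alpha>0$. There are weights $h_j\in[0,1]$, at most $b/\alpha$ of which are less than one, such that $\Gamma=\sum_jh_jY_jY_j^*$ satisfies $h_j\operatorname{tr}(Y_j^*\Gamma^\dagger Y_j)\le\alpha$ for all $j$.*

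*Proof.* For $\varepsilon>0$, put $\tau_j(h)=\operatorname{tr}\big(Y_j^*(\varepsilon I+\sum_ih_iY_iY_i^*)^{-1}Y_j\big)$. By Brouwer's theorem, the equations $h_j=\alpha/\max\{\alpha,\tau_j(h)\}$ have a solution in $[0,1]^n$. It satisfies $h_j\tau_j\le\alpha$, with equality when $h_j<1$. Since $\sum_jh_j\tau_j\le b$, at most $b/\alpha$ weights are less than one.

Take a limit point of these solutions as $\varepsilon\to0$. The count is preserved. So is the inequality $h_j\tau_j\le\alpha$ with any fixed positive regularizer, because $\tau_j$ decreases in the regularizer. Let that regularizer tend to zero. ∎

**Lemma 4.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent, with mean zero and identity covariance. Put $\widehat S=n^{-1}\sum_l\xi_l\xi_l^\top$ and $\eta=\|\widehat S-I\|$. Let $\omega_1,\dots,\omega_n$ be the $n$th roots of a number of modulus one, and set*
$$\widehat\xi_j=n^{-1/2}\sum_l\omega_j^{-l}\xi_l,\qquad \chi_j=(\widehat\xi_j,1)\in\mathbb C^{p+1}.$$
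*For deterministic matrices $P_j,Q_j$, we have $\sum_jP_j\chi_j\chi_j^*Q_j^*=\sum_jP_jQ_j^*+U+W$, where*
$$\|U\|\le\eta\,\Big\|\sum_jP_jP_j^*\Big\|^{1/2}\Big\|\sum_jQ_jQ_j^*\Big\|^{1/2},\qquad\mathbb E\|W\|_F^2\le6\sum_j\|P_j\|_F^2\|Q_j\|_F^2 .$$

*Proof.* Take $U=\sum_jP_j\operatorname{diag}(\widehat S-I,0)Q_j^*$. Its bound follows from Cauchy–Schwarz.

For $W$, it suffices to treat single rows $P_j=(a_j^\top,a_j')$ and $Q_j=(b_j^\top,b_j')$. With $K_\tau=n^{-1}\sum_j\omega_j^\tau a_jb_j^*$,
$$W=\sum_{l\ne l'}\xi_l^\top K_{l'-l}\,\xi_{l'}+\sum_j\overline{b_j'}\,a_j^\top\widehat\xi_j+\sum_ja_j'\,\overline{b_j^\top\widehat\xi_j}.$$
In the first sum, terms from different unordered pairs are orthogonal. By Parseval's identity, its second moment is at most
$$2\sum_{l,l'}\|K_{l'-l}\|_F^2=2\sum_j\|a_j\|^2\|b_j\|^2 .$$
Since $\mathbb E\widehat\xi_j\widehat\xi_{j'}^*=\mathbb 1\{j=j'\}I$, the other two sums have second moments $\sum_j\|a_j\|^2|b_j'|^2$ and $\sum_j|a_j'|^2\|b_j\|^2$. Now use $|x+y+z|^2\le3(|x|^2+|y|^2+|z|^2)$. ∎

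## B Proofs of the propositions

### B.1 Proof of Proposition 1

We use second moments to describe $\Delta=A-B$. We then derive a functional equation of Darmois–Skitovich type (cf. Ghurye and Olkin, 1962), solve it near the origin, and extend the solution.

**Step I: second moments.** Equivalence gives $a(1)\mathbb Er_t=0$, so centering $r$ does not change $a(\mathsf z)r$. Centering cannot increase the second moment, so we may assume that $\nu$ has mean zero. Let $\widetilde\Sigma$ be its covariance.

Comparing spectral densities gives $|a(z)|^2\widetilde\Sigma=N_B(z)\Sigma N_B(z)^*$ for $|z|=1$. Away from the eigenvalues of $A$ and $B$, the matrix $N_B(z)/a(z)=(z-B)(z-A)^{-1}$ is invertible. Thus $\widetilde\Omega=\widetilde\Sigma^{-1}$ exists, and
$$(z^{-1}-B^\top)\widetilde\Omega(z-B)=(z^{-1}-A^\top)\Omega(z-A). \tag{6}$$
Matching coefficients gives $\widetilde\Omega B=\Omega A$ and $\widetilde\Omega+B^\top\widetilde\Omega B=\Omega+A^\top\Omega A$. With $D=\widetilde\Omega-\Omega$, these imply
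$$\Omega\Delta=DB,\qquad\widetilde\Omega\Delta=DA,\qquad D=A^\top\Omega\Delta=A^\top DB. \tag{7}$$
The last identity gives $\ker\Delta\subseteq\ker D$, and the first gives $\operatorname{rank}\Delta\le\operatorname{rank}D$. Hence
$$\mathcal U:=\ker\Delta=\ker D,\qquad\mathcal V=\mathcal U^\perp=\operatorname{range}D=\Omega\operatorname{range}\Delta .$$
In particular, $\mathbb R^d=\mathcal U\oplus\operatorname{range}\Delta$. The second identity in (7) gives $A\mathcal U\subseteq\mathcal U$, and so $A^\top\mathcal V\subseteq\mathcal V$.

**Step II: proof of (b).** Let the columns of $Q$ be an orthonormal basis of $\mathcal V$. Write $Q^\top A=FQ^\top$ and $D=Q\bar DQ^\top$, where $\bar D$ is invertible. Set $\bar B=Q^\top BQ$ and $\bar\Sigma=Q^\top\Sigma Q$.

By (7), $\bar D=F^\top\bar D\bar B$ and $F=\bar B+\bar\Sigma\bar D\bar B$. Eliminating $\bar B$ gives
$$F\bar D^{-1}F^\top=\bar D^{-1}+\bar\Sigma .$$
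If $F^\top v=\lambda v$ with $v\neq0$, then $(|\lambda|^2-1)v^*\bar D^{-1}v=v^*\bar\Sigma v>0$, so $|\lambda|\ne1$. Under the hypothesis of (b), $F$ therefore has spectral radius less than one, and
$$\bar D^{-1}=-\sum_{j\ge0}F^j\bar\Sigma (F^\top)^j\prec0 .$$
Thus $\widetilde\Sigma\succeq\Sigma$ and $\widetilde\Sigma\ne\Sigma$, which proves (b).

**Step III: a functional equation.** Put $s=(\mathsf z^{-1}-A^\top)\Omega w$ and $\tilde s=(\mathsf z^{-1}-B^\top)\widetilde\Omega r$. Apply $(\mathsf z^{-1}-B^\top)\widetilde\Omega$ to both processes in the definition of equivalence. By (6), $a(\mathsf z)\tilde s$ and $a(\mathsf z)s$ have the same law.

The map $u\mapsto\sum_tu_t^\top s_t$ is continuous from $\ell^2$ to $L^2$, and likewise for $\tilde s$. By Lemma 1, $\sum_tu_t^\top s_t$ and $\sum_tu_t^\top\tilde s_t$ therefore have the same law for every finitely supported $u$.

Now $\sum_tu_t^\top s_t=\sum_t(u_{t+1}-Au_t)^\top\Omega w_t$. Let $f(\theta)=\Phi_\mu(\Omega\theta)$ and $\tilde f(\theta)=\Phi_\nu(\widetilde\Omega\theta)$. Equality of characteristic functions and of variances gives
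$$\prod_tf(u_{t+1}-Au_t)=\prod_t\tilde f(u_{t+1}-Bu_t). \tag{8}$$

**Step IV: solution near the origin.** Near zero, $\psi=\log f$ and $\tilde\psi=\log\tilde f$ are twice continuously differentiable. They vanish at zero together with their first two derivatives. Let $H$ and $\widetilde H$ be their Hessians. All arguments in this step are taken sufficiently small.

Taking $u_0=u$, $u_1=v$ and all other terms zero in (8) gives
$$\psi(u)+\psi(v-Au)+\psi(-Av)=\tilde\psi(u)+\tilde\psi(v-Bu)+\tilde\psi(-Bv). \tag{9}$$
The mixed derivative in $u$ and $v$ gives $H(v-Au)A=\widetilde H(v-Bu)B$. Setting $u=0$ and substituting back, we obtain
$$H(\theta)A=\widetilde H(\theta)B,\qquad H(\theta+y)A=H(\theta)A\quad(y\in\operatorname{range}\Delta). \tag{10}$$
By the second identity, $A^\top\nabla\psi(\theta+y)-A^\top\nabla\psi(\theta)$ does not depend on $\theta$. Differentiating at $y=0$ gives $A^\top H(\theta)\Delta=A^\top H(0)\Delta=0$.

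Next, differentiate (9) twice in $v$ at $u=0$. By (10),
$$\widetilde H(v)-H(v)=A^\top H(-Av)A-B^\top\widetilde H(-Bv)B=\Delta^\top H(-Av)A=0 .$$
Hence $\psi=\tilde\psi$ near zero. Then (10) gives $H\Delta=0$, and so $\Delta^\top\nabla\psi=0$. There is thus a ball $\mathcal O$ around zero such that
$$f(\theta)=\tilde f(\theta')\ne0\quad\text{whenever }\theta,\theta'\in\mathcal O\text{ and }\theta-\theta'\in\operatorname{range}\Delta. \tag{11}$$

**Step V: extension.** Fix $\theta\in\mathcal U$. Apply Lemma 1 to $z-A|_{\mathcal U}$. It gives finitely supported $\mathcal U$-valued sequences $u^{(n)}$ such that $(\mathsf z-A)u^{(n)}$ converges in $\ell^2$ to the sequence equal to $\theta$ at $t=0$ and zero elsewhere. On these sequences, $A$ and $B$ agree.

Add a small $h\in\mathbb R^d$ to $u^{(n)}_0$, add $Bh$ to $u^{(n)}_1$, and use (8). For large $n$, the factors with $t\ne0$ cancel by (11). Letting $n\to\infty$ in the remaining factors gives $f(\theta-\Delta h)=\tilde f(\theta)$. Hence, for $y\in\operatorname{range}\Delta$, the function $\tau\mapsto f(\theta+\tau y)$ is constant near zero.

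For $\theta=0$, this says that the characteristic function of $y^\top\Omega w$ is Gaussian near zero. The variable therefore has Gaussian moments, and so is Gaussian. It follows that $\tau\mapsto f(\theta+\tau y)$ extends to an entire function, which must be constant for every $\theta\in\mathcal U$.

Since $\mathbb R^d=\mathcal U\oplus\operatorname{range}\Delta$, the function $f$ is invariant along $\operatorname{range}\Delta$. Equivalently, $\Phi_\mu$ is invariant along $\Omega\operatorname{range}\Delta=\mathcal V$. This proves (a). ∎

### B.2 Proof of Proposition 2

Choose independent $v_1,\dots,v_{m+1}\in V_\lambda\cap\mathbb K^d$. For $c\in\mathbb K^m$, let $v_c=v_{m+1}-\sum_{j\le m}c_jv_j$. The first two steps concern a single trajectory.

**Step I: the alternative system.** Let the columns of $Q$ be a basis of $\operatorname{span}(\operatorname{Re}v_c,\operatorname{Im}v_c)$ with $Q^\top\Sigma Q=I$. Then $Q^\top A=FQ^\top$, where $F$ has spectrum $\{\lambda,\bar\lambda\}$. Write $w_t=w_t^\circ+\Sigma Qg_t$ as in (1), and define
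$$\zeta_t=\sum_{j\ge0}F^{-j-1}g_{t+j},\qquad\Xi=\operatorname{Cov}(\zeta_t),\qquad\tilde g_t=g_t-F^{-\top}\Xi^{-1}\zeta_t .$$
We have $F\zeta_t=g_t+\zeta_{t+1}$ and $F\Xi F^\top=I+\Xi$.

The vector $\tilde g_t$ is uncorrelated with $\zeta_t$ and with $g_0,\dots,g_{t-1}$. The vectors $\zeta_0,\tilde g_0,\dots,\tilde g_{t-1}$ are linear in these. Hence the $\tilde g_t$ are i.i.d. Gaussian and independent of $\zeta_0$, with covariance $I-(I+\Xi)^{-1}\succ0$. The vectors $r_t=w_t^\circ+\Sigma Q\tilde g_t$ are therefore i.i.d. and independent of $\zeta_0$. Their law $\nu_c$ is obtained from $\mu$ by rescaling $g$, which proves (a).

Set $K=\Sigma QF^{-\top}\Xi^{-1}$ and $B_c=A-KQ^\top$. This matrix agrees with $A$ on the invariant subspace $\ker Q^\top$. Moreover,
$$Q^\top B_c=(F-F^{-\top}\Xi^{-1})Q^\top=\Xi F^{-\top}\Xi^{-1}Q^\top .$$
This proves (b).

Let $\zeta=Q^\top x_0+\zeta_0$. By induction, $Q^\top x_t+\zeta_t=F^t\zeta$, and so
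$$x_{t+1}=B_cx_t+r_t+KF^t\zeta .$$
Let $x^c$ solve $x^c_{t+1}=B_cx^c_t+r_t$ from $x_0$. It is a trajectory of $(B_c,\nu_c)$ that is independent of $\zeta$, and $x_t-x_t^c$ is a deterministic linear function of $\zeta$.

**Step II: a common decomposition.** Let $Z=(Z(v_j))_{j\le m+1}$. By (1), applied to the real and imaginary parts of all the $v_j$, the trajectory is the sum of a process jointly Gaussian with $Z$ and a process independent of both. Gaussian regression gives
$$x_t=\tilde x_t+L_tZ,$$
where $L_t$ is deterministic and real-linear, and $\tilde x$ is independent of $Z$. This decomposition does not involve $c$.

Write $v_c=Qb$. Then $b^\top\zeta=Z(v_c)$, and $\zeta\mapsto b^\top\zeta$ is a real-linear isomorphism onto $\mathbb K$. Thus $\zeta$ is a linear function of $Z$ with kernel
$$E_c=\Big\{z\in\mathbb K^{m+1}:z_{m+1}=\sum_{j\le m}c_jz_j\Big\}.$$
A second regression gives $Z=Z^c+J\zeta$ with $Z^c$ independent of $\zeta$. Here $Z^c$ is a linear projection of $Z$ onto $E_c$, so by Lemma 2 it is a nondegenerate Gaussian vector in $E_c$.

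Both $x^c_t$ and $\tilde x_t+L_tZ^c$ are independent of $\zeta$, and both differ from $x_t$ by a linear function of $\zeta$. Taking covariances with $\zeta$ shows that these linear functions coincide. Hence
$$x_t^c=\tilde x_t+L_tZ^c,\qquad Z^c\text{ independent of }\tilde x .$$

**Step III: mixing.** Stack the vectors $Z$ of the $m$ trajectories as the rows of a matrix in $\mathbb K^{m\times(m+1)}$. By Step II, $\mathbb P_{A,\mu}$ and $\mathbb P_{B_c,\nu_c}$ arise by applying the same Markov kernel to two laws for this matrix.

Under the first law, the matrix has a positive density. Under the second it equals $[Y,Yc]$, where $Y\in\mathbb K^{m\times m}$ has a positive density that is continuous in $c$. Let $\pi$ be standard Gaussian on $\mathbb K^m$. The map $(Y,c)\mapsto[Y,Yc]$ is a diffeomorphism of the set where $\det Y\ne0$. So the mixture also has an almost everywhere positive density. Mutual absolute continuity is preserved by the kernel, which proves (c). ∎

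### B.3 Proof of Proposition 3

We treat odd times $t=2l-1$, for $l=1,\dots,n$. The argument holds for all initial states simultaneously, so it also covers even times.

**Step I: reduction.** Let $p=2d$, and put $\xi_l=(\Sigma^{-1/2}w_{2l-2},\Sigma^{-1/2}w_{2l-1})$ and $z_l=(x_{2l-2},x_{2l})$, with $z_0=(0,x_0)$. Then $z_l=Fz_{l-1}+K\xi_l$ and $\Lambda^{1/2}e_{2l-1}=R\xi_l$, where
$$F=\begin{pmatrix}0&I\\0&A^2\end{pmatrix},\quad K=\begin{pmatrix}0&0\\A\Sigma^{1/2}&\Sigma^{1/2}\end{pmatrix},\quad R=\Lambda^{-1/2}\big(\Sigma^{-1/2},\,-A^\top\Sigma^{-1/2}\big).$$
Note that $RR^\top=I$ and $KR^\top=0$. By (4), the quantity to be bounded is the Frobenius norm of the projection of the rows of $[R\xi_1,\dots,R\xi_n]$ onto the row space of $[z_1,\dots,z_n]$.

**Step II: passing to frequencies.** Choose the roots $\omega_j$ of Lemma 4 so that none is an eigenvalue of $F$. Let $\Theta_j=(I-F/\omega_j)^{-1}K$. The sequence $\tilde z_l=n^{-1/2}\sum_j\omega_j^l\Theta_j\widehat\xi_j$ satisfies the same recursion as $z_l$, so
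$$z_l-\tilde z_l=F^l(z_0-\tilde z_0).$$
By the Cayley–Hamilton theorem, each coordinate sequence of this difference lies in a deterministic subspace of $\mathbb C^n$ of dimension at most $p$.

After the unitary Fourier transform, the row space of the regressors is therefore contained in that of $Y=[Y_1\chi_1,\dots,Y_n\chi_n]$. Here $Y_j=\operatorname{diag}(\Theta_j,b_j)$ for deterministic $b_j\in\mathbb C^p$. Let $\Pi$ be the projector onto the row space of $Y$, and put $S=[R\widehat\xi_1,\dots,R\widehat\xi_n]$. It suffices to bound $\|S\Pi\|_F$.

**Step III: weighting.** Apply Lemma 3 with $\alpha=\delta/(600p)$. Set
$$P_j=\sqrt{h_j}\,(\Gamma^\dagger)^{1/2}Y_j,\qquad Q_j=\sqrt{h_j}\,(R,0),\qquad H=\operatorname{diag}(h_j).$$
Then $\sum_jP_jP_j^*$ is the projector onto the range of $\Gamma$. Also $\|P_j\|_F^2\le\alpha$, $\sum_j\|P_j\|_F^2\le2p$ and $P_jQ_j^*=0$. By Markov's inequality, each of the following three bounds holds on $\{\eta\le1/4\}$, outside an event of probability at most $\delta/3$.

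- Lemma 4 for the pair $(P_j,P_j)$ gives $\mathbb E\|W\|_F^2\le12p\alpha=\delta/50$. Thus $\|W\|\le1/4$, and for all $v$,
$$\|v^*Y\|^2\ge\sum_jh_j|v^*Y_j\chi_j|^2\ge\tfrac12v^*\Gamma v. \tag{12}$$
- Lemma 4 for $(P_j,Q_j)$ gives $\mathbb E\|W\|_F^2\le12p^2$. Thus $C=\sum_jP_j\chi_j\chi_j^*Q_j^*$ satisfies $\|C\|_F\le\sqrt{pn}\,\eta+6p/\sqrt\delta$.
- At most $2p/\alpha$ weights are less than one, so $\mathbb E\|S(I-H)\|_F^2\le2p^2/\alpha$. Thus $\|S(I-H)\|_F\le60p^{3/2}/\delta$.

We have $v^*YHS^*=v^*\Gamma^{1/2}C$. Applying (12) to each row of $SH$ therefore gives $\|SH\Pi\|_F\le\sqrt2\|C\|_F$. Hence
$$\|S\Pi\|_F\le\|S(I-H)\|_F+\sqrt2\|C\|_F\le70p^{3/2}/\delta+\sqrt{2pn}\,\eta .$$
Substituting $p=2d$ proves the claim. ∎

## C Limit theorems

### C.1 Proof of Theorem 1

Write $\Delta_T=A-\widehat A_T$. We bound the criterion at the truth and deduce that $\Delta_T$ is bounded. We then show that every limit point agrees with $A$ on the observed explosive directions and is equivalent to the true system.

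**Step I: the criterion at the truth.** Take $B=A$, and fix $\ell\le T$ and $\theta$. The mean of $\widehat\varphi_\ell(\theta)$ is $\prod_j\mathbb Ee^{i\theta_j^\top w}$. Changing one noise vector changes $\widehat\varphi_\ell(\theta)$ by at most $2\ell/T$. By the bounded differences inequality, its deviation from the mean has $L^4$ norm $O(\ell/\sqrt T)$. By telescoping, $\prod_j\widehat\varphi_1(\theta_j)$ is within the same distance of the same value.

Minkowski's inequality gives $\|\operatorname{Dep}_T(A)\|_{L^2}=O(1/T)$. Hence $\sum_T\mathbb E(T^{1/4}\operatorname{Dep}_T(A))^2<\infty$, and $T^{1/4}\operatorname{Dep}_T(A)\to0$ almost surely.

From now on, fix an outcome on which this holds for every trajectory, together with the following almost sure properties.

- The empirical law of the $w_t$ converges weakly to $\mu$.
- The empirical second moment matrix of $(w_t,\dots,w_{t+d})$ converges to $I\otimes\Sigma$. In particular, $\|w_t\|=O(\sqrt{t+1})$.
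- For each $|\lambda|>1$, no nonzero $v\in V_\lambda$ has $Z(v)=0$ on all $m$ trajectories.

The last property follows from Lemma 2: an $m\times\dim V_\lambda$ matrix with a density has full column rank almost surely when $\dim V_\lambda\le m$. Constants below may depend on the outcome.

We have $J_T(A)\to\operatorname{tr}\Sigma$. So $J_T(\widehat A_T)$ is bounded on every trajectory, and its average over the trajectories is at most $\operatorname{tr}\Sigma+o(1)$.

**Step II: boundedness.** For $B=\widehat A_T$, the left side of (2) has bounded mean square over $0\le t<T-d$. Since $I\otimes\Sigma\succ0$, the coefficients of
$$N_{\widehat A_T}(z)=a(z)I+\Delta_T\operatorname{adj}(z-A)$$
are bounded. The leading coefficient of $\operatorname{adj}(z-A)$ is $I$, so $\Delta_T$ is bounded.

**Step III: explosive directions.** Fix a trajectory and an eigenvalue $\lambda$ with $|\lambda|>1$. The spectral projector onto its generalized eigenspace is $\Pi=p(A)$, for a polynomial $p$ of degree less than $d$. Inverting $A$ on the range of $\Pi$, define
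$$Z_\lambda=\Pi x_0+\sum_{s\ge0}A^{-s-1}\Pi w_s .$$
Then $v^\top Z_\lambda=Z(v)$ for $v\in V_\lambda$. Moreover, for $t\le T$,
$$(p(\mathsf z)x)_t=\Pi x_t+O(\sqrt T)=A^tZ_\lambda+O(\sqrt T).$$

For $t<T$ we have $\Delta_Tx_t=r_t(\widehat A_T)-w_t=O(\sqrt T)$. By Step II, it follows that $\Delta_TA^tZ_\lambda=O(\sqrt T)$ for $t\le T-d$. The function $t\mapsto\lambda^{-t}\Delta_TA^tZ_\lambda$ is a polynomial of degree less than $d$. It is $O(\sqrt T|\lambda|^{-T})$ at the $d$ integers $T-2d+1,\dots,T-d$. Lagrange interpolation at $t=0$ gives
$$\Delta_TZ_\lambda=O(T^d|\lambda|^{-T})\to0. \tag{13}$$

**Step IV: equivalence of limit points.** Let $\widehat A_T\to B$ along a subsequence. Pass to a further subsequence on which one fixed trajectory has $J_T(\widehat A_T)\le\operatorname{tr}\Sigma+o(1)$. The empirical laws of its residuals are tight, so we may assume that they converge weakly to some $\nu$. By Fatou's lemma,
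$$\int\|r\|^2\nu(dr)\le\operatorname{tr}\Sigma. \tag{14}$$

For each $\ell$, the empirical laws of blocks of $\ell$ consecutive residuals are also tight. Since $\operatorname{Dep}_T(\widehat A_T)\to0$, dominated convergence shows that each of their limit points has the characteristic function of $\nu^{\otimes\ell}$. They therefore converge to $\nu^{\otimes\ell}$. In the same way, the block laws of the noise converge to $\mu^{\otimes\ell}$.

Identity (2), with $\widehat A_T$ as the candidate, holds on all but $O(1)$ of the blocks of any fixed length. Also $N_{\widehat A_T}\to N_B$. Passing to the limit shows that $(B,\nu)$ is equivalent to $(A,\mu)$.

**Step V: conclusion.** Let $\mathcal V$ be as in Proposition 1. Suppose that $A^\top|_{\mathcal V}$ has a complex eigenvector $v$ with eigenvalue $|\lambda|>1$. By Proposition 1(a), $v\in V_\lambda$. Since $v^\top$ is a combination of the rows of $A-B$, (13) gives $Z(v)=0$ on every trajectory. This contradicts Step I.

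So $A^\top|_{\mathcal V}$ has no such eigenvalue. Proposition 1(b) and (14) now force $B=A$. The bounded sequence $\widehat A_T$ has $A$ as its only limit point. ∎

### C.2 Proof of Theorem 2

Let $\mathcal M(B)=\prod_i\max\{1,|\lambda_i(B)|\}$, which is continuous in $B$. We claim that for every $B$, every invertible linear image $\nu$ of $\mu$, and every $\varepsilon>0$,
$$\mathbb P_{B,\nu}\big(\mathcal M(\widetilde A_T)>\mathcal M(B)+\varepsilon\big)\to0 .$$
We use induction on the number of eigenvalues of $B$ of modulus greater than one. If $m^\star(B,\nu)\le m$, the claim follows from consistency. This includes the base case.

Otherwise, apply Proposition 2 to $(B,\nu)$. Each $B_c$ has fewer such eigenvalues, and $\mathcal M(B_c)\le\mathcal M(B)/|\lambda|$. By induction, the events
$$\big\{\mathcal M(\widetilde A_T)>\mathcal M(B)/|\lambda|+\varepsilon\big\} \tag{15}$$
have vanishing probability under each $\mathbb P_{B_c,\nu_c}$. By dominated convergence, the same holds under the mixture. By absolute continuity, it holds under $\mathbb P_{B,\nu}$. This proves the claim.

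For $(B,\nu)=(A,\mu)$ we are in the second case, so the events (15) have vanishing probability. Choose $\varepsilon<\mathcal M(A)(1-1/|\lambda|)$. By continuity of $\mathcal M$, the event (15) occurs whenever $\widetilde A_T$ lies in a fixed small ball around $A$. ∎

## D Finite-sample bound

We prove Theorem 3, first analyzing a single segment $x_0,\dots,x_{2n+1}$. Write $\lesssim$ for an inequality up to a factor $M^c$, with $c$ depending only on $k$. Since $M\ge2$, this absorbs numerical constants. By the choice of $c_k$, we may assume that $n$ exceeds $(d^{k+2}+d^{3k/2})/(\gamma\epsilon)^2$ by any such factor.

**Step I: residuals.** We have $\|\Lambda\|,\|\Lambda^{-1}\|\lesssim1$ and $\mathbb E\|w\|^{2k}\lesssim d^k$. In particular, $\mathbb E\eta^2\lesssim d^2/n$ in Proposition 3. The pairs $\sigma_l=(s_{2l-1},s_{2l})$ are stationary and 1-dependent. By Proposition 3 and Markov's inequality, the following hold with probability at least $0.9$, for all $1\le j\le k$:
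$$\sum_t\|\widehat e_t-e_t\|^2\lesssim d^3,\qquad\frac1n\sum_l\|\sigma_l\|^{2j}\lesssim d^j,\qquad\Big\|\frac1n\sum_l\sigma_l^{\otimes j}-\mathbb E\sigma_1^{\otimes j}\Big\|_F\lesssim\frac{d^{j/2}}{\sqrt n}.$$
We work on this event. Orthogonality of least squares residuals gives
$$\sum_t\widehat e_t\widehat e_t^\top=\sum_te_te_t^\top-\sum_t(e_t-\widehat e_t)(e_t-\widehat e_t)^\top .$$
Hence the distance from $\frac1{2n}\sum_t\widehat e_t\widehat e_t^\top$ to $\Lambda^{-1}$ is $\lesssim d/\sqrt n+d^3/n\lesssim d/\sqrt n$. This matrix is therefore invertible, and the distance from its inverse to $\Lambda$ is $\lesssim d/\sqrt n$. Since $\sum_t\|e_t\|^2\lesssim nd$, we obtain $\sum_t\|\widehat s_t-s_t\|^2\lesssim d^3$.

**Step II: cumulants.** Let $\widehat\sigma_l=(\widehat s_{2l-1},\widehat s_{2l})$ and $b_l=\|\widehat\sigma_l-\sigma_l\|$. Then
$$\|\widehat\sigma_l^{\otimes j}-\sigma_l^{\otimes j}\|_F\lesssim b_l\|\sigma_l\|^{j-1}+b_l^j .$$
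Apply Cauchy–Schwarz to the first term, and use $\sum_lb_l^j\le(\sum_lb_l^2)^{j/2}$ for $j\ge2$. The empirical moment of order $j$ of the $\widehat\sigma_l$ then has error $\lesssim d^{j/2}\vartheta$, where $\vartheta=d/\sqrt n+d^k/n\le1$. The true moment has norm $\lesssim d^{j/2}$.

Up to permutations of indices, a cumulant of order $q$ is a fixed linear combination of tensor products of moments whose orders sum to $q$. Therefore
$$\epsilon_0:=\max_{q,j}\|\widehat C_j^q-C_j^q\|_F\lesssim d^{k/2}\vartheta=\frac{d^{k/2+1}}{\sqrt n}+\frac{d^{3k/2}}n .$$

**Step III: solving for $G$.** The matrix $G$ is feasible in step 2 of the method, with objective at most $(M+1)\epsilon_0$. By (5), $E=G_q-G$ therefore satisfies
$$\|E^{[2]}G^{[1]}\kappa^q\|_F\le2(M+1)\epsilon_0 .$$
By symmetry of $\kappa^q$, the same bound holds with $E^{[q]}$ in place of $E^{[2]}$. Using (5) again,
$$\|\widehat\kappa^q-\kappa^q\|_F\le(M+1)\epsilon_0+\|E^{[q]}G^{[1]}\cdots G^{[q-1]}\kappa^q\|_F\le(M+1)(1+2M^{q-2})\epsilon_0 .$$
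Feasibility of $G$ in step 3 now gives $\sum_q\|(\widehat G-G)^{[1]}\kappa^q\|_F^2\lesssim\epsilon_0^2$.

Since $\kappa^q=\Omega^{\otimes q}\kappa_q(w)$, Assumption 2 bounds this sum below by $M^{-2k}\gamma^2\|\widehat G-G\|_F^2$. Hence $\|\widehat G-G\|_F\lesssim\epsilon_0/\gamma$. For $c_k$ large enough, the error is at most $\epsilon/3$. The same argument shows that the convex programs need only be solved to accuracy polynomial in $\gamma\epsilon/M$.

**Step IV: confidence.** The initial state was arbitrary, so each segment succeeds with probability at least $0.9$ given the earlier ones. By the Azuma–Hoeffding inequality, more than half succeed with probability at least $1-e^{-0.32L}\ge1-\delta$.

In that case, the ball of radius $2\epsilon/3$ around any successful output contains a majority of the outputs. The selected ball thus has radius at most $2\epsilon/3$, and it contains a successful output. Its center is within $\epsilon$ of $A$. ∎
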